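# A dichotomy for Lipschitz selections of ε-approximate solutions to convex stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-approximate solution sets of a convex stochastic program are Lipschitz continuous in the probability distribution. We ask how stably a single decision can be selected from them, in the worst case over convex integrands on a given compact convex feasible set. Every family of feasible sets obeys one of two alternatives. If its affine images do not approximate all symmetric convex bodies, then averaging over Gaussian perturbations of the first-stage prices is optimal among all selection rules, for every seminorm on the decisions, up to a factor depending only on the family. The best Lipschitz constant is then determined, up to that factor, by a convex program for a Gaussian width. In the remaining case, every regularization scheme with bounded bias is suboptimal by an unbounded factor for suitable members of the family and seminorms. The worst case is attained by two-stage models with fixed complete linear recourse.

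**Key words.** stochastic programming, quantitative stability, approximate solutions, Lipschitz selections, regularization, Gaussian width, cotype

**AMS subject classifications.** 90C15, 90C31, 46B07, 54C65

## 1. Introduction

We consider convex stochastic programs

$$\min\Big\{\mathbb E^Pf_0(x):=\int_\Xi f_0(\xi,x)\,P(d\xi):x\in X\Big\},\tag{1.1}$$

where $f_0$ is a convex random lower semicontinuous (lsc) function and $X\subset\mathbb R^m$ is a *convex body*, i.e., a compact convex set with nonempty interior. Lower-dimensional feasible sets are treated within their affine hull. We admit probability measures $P$ for which the objective is finite and lsc on $X$. Let $S_\varepsilon(P)$ be the set of ε-approximate solutions, and put

$$d_{\mathcal F}(P,Q):=\sup_{x\in X}|\mathbb E^Pf_0(x)-\mathbb E^Qf_0(x)|.$$

Building on [2], Römisch and Wets [17] showed that $S_\varepsilon$ is Lipschitz continuous from $d_{\mathcal F}$ to the Pompeiu–Hausdorff distance. Their constant is $4\rho/\varepsilon$, where $\rho$ is a suitable radius, and it does not involve the dimension. Their aim was to explain the robustness of decisions that is observed in practice.

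A user, however, implements one point of $S_\varepsilon(P)$. This calls for a rule $P\mapsto x(P)\in S_\varepsilon(P)$ with

$$\|x(P)-x(Q)\|\le\frac{\Lambda}{\varepsilon}\,d_{\mathcal F}(P,Q),\tag{1.2}$$

where the seminorm $\|\cdot\|$ measures the changes that matter, such as turnover or inventory levels. Let $\Lambda(X)$ be the best constant that can be guaranteed for all programs (1.1) on $X$. We want to know its size and a rule that achieves it.

Two kinds of rules are known. The first takes a Steiner-type point of the solution set; see [5] for stochastic programs and [8] for normed spaces. Selectors of arbitrary convex sets lose a factor of order $\sqrt m$ in the Euclidean norm [15, 22]. The second regularizes the objective, for instance by adding a random linear term and averaging the minimizers [1, 3]. Gaussian widths enter the upper bounds for such perturbations in [19], and related selectors for $\ell_p$-geometries appear in [12]. Optimal Lipschitz constants are known for linear objectives on a simplex [7] and, in a different model, for some graph problems [10]. We know of no published matching lower bound that allows an arbitrary norm.

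Here is the bound given by Gaussian perturbations. Write $\|x\|=\max_{u\in U}\langle u,x\rangle$ with $U$ compact, convex and symmetric. Let $\sigma_X$ be the support function of $X$ and $Z$ a standard Gaussian vector. Set

$$w_J(X):=\mathbb E\,\sigma_X(J^{-1/2}Z),\qquad \ell(X):=\inf\{w_J(X):J\succ0,\ \langle Ju,u\rangle\le1\ \ \forall u\in U\}.\tag{1.3}$$

This is a convex program in $J$. For the Euclidean norm, $\ell(X)$ is the Gaussian width $\mathbb E\sigma_X(Z)$. One always has $\Lambda(X)\le\ell(X)$.

Call a family $\mathcal X$ of convex bodies, of arbitrary dimensions, *universal* if for each origin-symmetric convex body $T$ there are $X\in\mathcal X$ and an affine map $A$ with $T\subset AX\subset2T$. Our main result, Theorem 5.2, is the following dichotomy.

- If $\mathcal X$ is not universal, there is $c>0$ such that
$$c\,\ell(X)\le\Lambda(X)\le\ell(X)\tag{1.4}$$
for every $X\in\mathcal X$ and every seminorm. Gaussian perturbation is then optimal among all rules, however nonlinear.
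- If $\mathcal X$ is universal, then for suitable members and seminorms some rule beats every regularization, as defined in section 2, by an arbitrarily large factor.

The first case covers boxes, zonotopes, ellipsoids, $\ell_p$-balls with fixed $p>1$ and spectral norm balls, together with all their affine images, products and Minkowski sums. Simplices form a universal family. The second case contrasts with online convex optimization, where regularization is nearly optimal in great generality [18].

Section 2 contains the definitions and the upper bound. In section 3 we prove the main tool: in a space of finite cotype, two standard Gaussian vectors whose difference has small covariance are close in norm, whatever their joint law. Section 4 turns any selection into such a pair of vectors and derives (1.4). Section 5 constructs a rule that beats regularization and completes the dichotomy. Section 6 treats two-stage models, and also determines the order of $\Lambda(X)$ for simplices and other packing sets under absolute norms.

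## 2. Selections and regularizations

The Euclidean norm is denoted by $|\cdot|$. Let $\mathcal C(X)$ be the set of proper lsc convex functions $F:X\to\mathbb R\cup\{+\infty\}$. We write $\|F-G\|_\infty$ for the uniform distance on the common domain, with value $+\infty$ if the domains differ.

An *ε-selection* is a map $s:\mathcal C(X)\to X$ with $F(s(F))\le\min F+\varepsilon$. It is *$L$-Lipschitz* if
$$\|s(F)-s(G)\|\le L\|F-G\|_\infty\quad\text{for all }F,G.$$
We define $\Lambda(X)$ as the infimum of the Lipschitz constants of 1-selections. By scaling, the infimum for ε-selections is $\Lambda(X)/\varepsilon$. Proposition 6.1 shows that this agrees with the description in section 1.

**Lemma 2.1.**

(a) *If an $L$-Lipschitz ε-selection exists on the maxima of finitely many affine functions, then one exists on $\mathcal C(X)$.*

(b) *If $X'\subset X$, then $\Lambda(X')\le\Lambda(X)$.*

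(c) *If $\|x\|=\|Ax\|'$ for a linear surjection $A$, then $\Lambda(X)=\Lambda(AX)$, the latter taken with respect to $\|\cdot\|'$.*

*Proof.* (a) The functions $F^k(x)=\min_{x'}\{F(x')+k|x-x'|\}$ are continuous and convex. They satisfy $\min F^k=\min F$ and $\|F^k-G^k\|_\infty\le\|F-G\|_\infty$. Approximate $F^k$ within $1/k$ by a finite maximum of affine functions, apply the given selection, and take the limit along a fixed free ultrafilter. The Lipschitz estimate persists. The limit is ε-optimal because $F$ is lsc.

(b) Extend functions by $+\infty$.

(c) For one inequality use $F\mapsto As(F\circ A)$. For the other, apply a selection on $AX$ to $x'\mapsto\min\{F(x):Ax=x'\}$, and then minimize $F$ over the selected fiber. ∎

An *ε-regularization* is a map $s:\mathcal C(X)\to X$ for which there is a regularized optimal value $V:\mathcal C(X)\to\mathbb R$ with the following properties.

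(R1) *Monotonicity:* $F\le G+t$ implies $V(F)\le V(G)+t$, for $t\in\mathbb R$.

(R2) *Bounded bias:* $\min F-\varepsilon\le V(F)\le\min F$.

(R3) *Envelope property:* $V(F+\langle y,\cdot\rangle)\le V(F)+\langle y,s(F)\rangle$ for all $y\in\mathbb R^m$.

Minimizing $F+R$, for any lsc penalty $R:X\to[-\varepsilon,0]$, is an example. So is minimizing $\int F\,d\nu$ plus a weakly lsc penalty on the distribution $\nu$, with the same range, and returning the barycenter. Averages of regularizations are regularizations.

By (R2) and (R3), $\min_x\{F(x)+\langle y,x-s(F)\rangle\}\le\min F+\varepsilon$ for all $y$. The supremum of the left side over $y$ is $F(s(F))$, so $s$ is an ε-selection. Let $\Lambda_{\rm reg}(X)$ be the infimum of the Lipschitz constants of 1-regularizations.

The following estimate is the usual smoothing argument; compare [1, 3].

**Proposition 2.2.** *Let $y$ be a centered random vector with a $C^1$ density $p$ and finite Fisher information matrix $J=\mathbb E[\nabla\log p(y)\nabla\log p(y)^\top]$. Then*
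$$\Lambda_{\rm reg}(X)\le\mathbb E\sigma_X(y)\cdot\max_{u\in U}\langle Ju,u\rangle^{1/2}.$$
*In particular, $\Lambda(X)\le\Lambda_{\rm reg}(X)\le\ell(X)$.*

*Proof.* The conjugate $F^*$ is Lipschitz. Almost surely, $\nabla F^*(y)$ is the unique minimizer of $F-\langle y,\cdot\rangle$. Put
$$V(F)=-\mathbb EF^*(y),\qquad s(F)=\mathbb E\nabla F^*(y).$$
Then (R1)–(R3) hold with $\varepsilon=\mathbb E\sigma_X(y)$. Since $|F^*-G^*|\le\|F-G\|_\infty$, integration by parts gives
$$\langle u,s(F)-s(G)\rangle=-\mathbb E\big[(F^*-G^*)(y)\,\langle u,\nabla\log p(y)\rangle\big]\le\|F-G\|_\infty\langle Ju,u\rangle^{1/2}.$$
Now rescale to tolerance 1. For the last assertion take $y=J^{-1/2}Z$. ∎

## 3. Gaussian couplings in spaces of finite cotype

A seminorm $N$ has *cotype $(q,K)$*, where $2\le q<\infty$, if
$$\Big(\sum_iN(y_i)^q\Big)^{1/q}\le K\,\mathbb EN\Big(\sum_ir_iy_i\Big)$$
for all finite sequences $(y_i)$, the $r_i$ being independent random signs. For independent copies $Y_i$ of a symmetric integrable random vector $Y$, Jensen's inequality then yields

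$$\mathbb EN(Y)\le Kn^{-1/q}\,\mathbb EN(Y_1+\dots+Y_n).\tag{3.1}$$

By symmetrization, (3.1) holds with $2K$ if $Y$ is only centered.

In this section $N$ is a norm of cotype $(q,K)$ on $\mathbb R^m$, $\gamma$ is the law of $Z$, and $w=\mathbb EN(Z)$. The first lemma is a matrix analogue of the passage from cotype to concavity in Banach lattices; see [6, Chapter 16].

**Lemma 3.1.** *There is $K_1=K_1(q,K)$ with the following property. If $\kappa\in(0,1]$ and $M$ is a random symmetric matrix, independent of $Z$, with $0\preceq M\preceq I$ and $\mathbb EM\preceq\kappa I$, then*
$$\mathbb EN(M^{1/2}Z)\le K_1\kappa^{1/(2q)}w.$$

*Proof.* Put $a=1/(2q)$. Let $\Theta$ be the least constant that can replace $K_1$ for the given norm and all $(M,\kappa)$. It is finite, since $\mathbb E|M^{1/2}Z|\le\sqrt{m\kappa}$.

Let $n=\lceil\kappa^{-1/2}\rceil$, and let $A=M_1+\dots+M_n$ be a sum of independent copies of $M$. By (3.1),

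$$\mathbb EN(M^{1/2}Z)\le K\kappa^a\,\mathbb EN(A^{1/2}Z).\tag{3.2}$$

We bound the spectral tails of $A$. For a unit vector $v$ and a word $i_1,\dots,i_r$ with $d$ distinct letters,
$$\mathbb E|M_{i_r}\cdots M_{i_1}v|^2\le\kappa^d.$$
Indeed, every factor is a contraction. At its first occurrence from the right, a factor is independent of the vector it acts on, and $\mathbb EM^2\preceq\kappa I$.

Let $B$ be binomial with parameters $n$ and $\sqrt\kappa$. Summing $\kappa^{d/2}$ over all words gives $(\mathbb E|A^rv|^2)^{1/2}\le\mathbb EB^r$. Summing the exponential series, we get
$$(\mathbb E|2^Av|^2)^{1/2}\le\mathbb E2^B=(1+\sqrt\kappa)^n\le e^2 .$$
Hence the spectral projections $\Pi_j=1_{(j,\infty)}(A)$ satisfy $\mathbb E\Pi_j\preceq4^{-j}\mathbb E4^A\preceq4^{3-j}I$.

For an integer $k\ge3$ we have $A\preceq kI+\sum_{j\ge k}\Pi_j$. The function $C\mapsto\mathbb EN(C^{1/2}Z)$ is monotone and subadditive on positive semidefinite matrices. Therefore
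$$\mathbb EN(A^{1/2}Z)\le\Big(\sqrt k+\Theta\sum_{j\ge k}4^{(3-j)a}\Big)w.$$
Choose $k=k(q,K)$ so that $K\sum_{j\ge k}4^{(3-j)a}\le\frac12$. Then (3.2) gives $\Theta\le K\sqrt k+\Theta/2$, which proves the lemma. ∎

We need two known facts.

- *Caffarelli's theorem* [4]. A probability measure with a log-concave density relative to $\gamma$ is the image of $\gamma$ under a 1-Lipschitz gradient of a convex function.
- *The Maurey–Pisier inequality* [14, Theorem 2.2]. If $R:\mathbb R^m\to\mathbb R^m$ is Lipschitz and $\tilde Z$ is an independent copy of $Z$, then
$$\mathbb EN(R(Z)-\mathbb ER(Z))\le\frac\pi2\,\mathbb EN(DR(Z)\tilde Z).\tag{3.3}$$

The next proof starts by splitting $\gamma$ into strongly log-concave pieces with prescribed means. We borrow this device from the work of Hua, Song and Tudose [9] on Talagrand's convexity problem, and include the short argument.

**Theorem 3.2.** *For every $\delta>0$ there is $\kappa=\kappa(q,K,\delta)\in(0,1]$ with the following property. If $Z$ and $Z'$ are standard Gaussian vectors, with arbitrary joint law, and $\operatorname{Cov}(Z-Z')\preceq\kappa I$, then*
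$$\mathbb EN(Z-Z')\le\delta\,\mathbb EN(Z).$$

*Proof.* By martingale convergence it suffices to bound $\mathbb EN(Y)$, where $Y$ is the conditional expectation of $(Z-Z')/4$ given a finite σ-field. Let $Y$ take the values $y_i$ with probabilities $p_i>0$. Then $\mathbb EY=0$ and $\operatorname{Cov}Y\preceq\kappa I$. Moreover, $\mathbb E\phi(2Y)\le\mathbb E\phi(Z)$ for every convex $\phi$, by Jensen's inequality and the symmetry of $Z'$.

*Step 1: splitting $\gamma$.* For tuples $l=(l_i)$ of affine functions consider
$$\Psi(l)=\mathbb E\log\sum_ie^{l_i(Z)}-\sum_ip_il_i(y_i).$$
Adding the same affine function to all $l_i$ does not change $\Psi$. We may thus restrict to the subspace $\sum_ip_il_i=0$. There, with $\phi=\max_il_i\ge0$,
$$\sum_ip_il_i(y_i)=\tfrac12\sum_ip_il_i(2y_i)\le\tfrac12\mathbb E\phi(2Y)\le\tfrac12\mathbb E\phi(Z).$$
So $\Psi(l)\ge\frac12\mathbb E\phi(Z)$. This lower bound is continuous, positively homogeneous, and positive for $l\ne0$. Hence $\Psi$ has a minimizer.

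At the minimizer put $\theta_i=e^{l_i}/\sum_je^{l_j}$. Stationarity means
$$\mathbb E\theta_i(Z)=p_i,\qquad\mathbb E[Z\theta_i(Z)]=p_iy_i.$$
Thus $\nu_i=p_i^{-1}\theta_i\gamma$ is a probability measure with mean $y_i$, and $\sum_ip_i\nu_i=\gamma$. Each $\theta_i$ is log-concave.

*Step 2: adding $Y$ hardly changes $\gamma$.* Let $T_i$ be the map from $\gamma$ to $\nu_i$ given by Caffarelli's theorem. Its Jacobian $H_i$ satisfies $0\preceq H_i\preceq I$ almost everywhere. The Gaussian Poincaré inequality gives $\operatorname{Cov}\nu_i\preceq\mathbb EH_i(Z)^2\preceq\mathbb EH_i(Z)$. Since $\sum_ip_i\operatorname{Cov}\nu_i=I-\operatorname{Cov}Y$, we obtain

$$\sum_ip_i\,\mathbb E(I-H_i(Z))^2\preceq\sum_ip_i\,\mathbb E(I-H_i(Z))\preceq\kappa I.\tag{3.4}$$

Now draw the index $i$ with law $(p_i)$, independently of $Z$. Then $T_i(Z)$ has law $\gamma$, and $R_i(Z)=y_i+Z-T_i(Z)$ is centered for each $i$. By (3.3), (3.4) and Lemma 3.1,
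$$\mathbb EN(R_i(Z))\le\eta w,\qquad\eta:=2K_1\kappa^{1/(2q)}.$$
Thus $\operatorname{law}(Y)*\gamma$ is within $\eta w$ of $\gamma$ in the Kantorovich distance induced by $N$.

*Step 3: iteration.* Convolution does not increase that distance. Hence $\operatorname{law}(Y)^{*n}*\gamma$ is within $n\eta w$ of $\gamma$. By Jensen's inequality, $\mathbb EN(Y_1+\dots+Y_n)\le(1+n\eta)w$. Applying (3.1) and refining the σ-field gives
$$\mathbb EN(Z-Z')\le8Kn^{-1/q}(1+n\eta)w.$$
Choose $n$ with $16Kn^{-1/q}\le\delta$, and then $\kappa$ with $n\eta\le1$. ∎

## 4. Optimality of Gaussian perturbations

The *width norm* of $X$ is $N_X(y):=\sigma_X(y)+\sigma_X(-y)$. We abbreviate $w_J=w_J(X)$.

**Lemma 4.1.** *The function $J\mapsto w_J$ is convex on the positive definite matrices.*

*Proof.* Let $J=\sum_it_iJ_i$ be a convex combination, and put $B_i=J^{-1/2}J_iJ^{-1/2}$. Since $b^{-1/2}\ge(3-b)/2$ for $b>0$, the matrix $M=\sum_it_iB_i^{-1/2}$ satisfies $M\succeq I$. The vector $J^{-1/2}B_i^{-1/2}Z$ has covariance $J_i^{-1}$. Hence
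$$w_J\le\mathbb E\sigma_X(J^{-1/2}MZ)\le\sum_it_iw_{J_i}.\qquad∎$$

We first obtain a matrix $J$ that satisfies the constraints in (1.3) on average.

**Proposition 4.2.** *For all $q,K$ there is $\varepsilon_0>0$ with the following property. Suppose that $N_X$ has cotype $(q,K)$, that $\|\cdot\|$ is a norm, and that an $L$-Lipschitz $\varepsilon_0$-selection exists. Let $u_1,\dots,u_r\in U\setminus\{0\}$ span $\mathbb R^m$, and let $\mu$ be a strictly positive probability vector. Then there is $J\succ0$ with*
$$\sum_j\mu_j\langle Ju_j,u_j\rangle=1\qquad\text{and}\qquad w_J\le8L.$$

*Proof.* Take $\kappa$ from Theorem 3.2 with $\delta=1/8$, and define $\varepsilon_0$ by $4800\,\varepsilon_0^2=(\kappa/2)^3$. Let $s$ be the selection. After a linear change of coordinates we may assume $\sum_j\mu_ju_ju_j^\top=I$. Put
$$\mathcal J=\{J:J\succeq I/(2m),\ \operatorname{tr}J=1\},$$
and suppose, for a contradiction, that $w_J>8L$ for all $J\in\mathcal J$.

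Let $x_J(z)$ maximize $\langle x,J^{-1/2}z\rangle-\lambda|x|^2$ over $X$. It is continuous in $(J,z)$. We fix $\lambda>0$ so small that

$$\mathbb E\langle x_J(Z),J^{-1/2}Z\rangle\ge\tfrac34w_J\qquad\text{for all }J\in\mathcal J.\tag{4.1}$$

For $J\in\mathcal J$ put $a_j=J^{1/2}u_j$, so that $\sum_j\mu_ja_ja_j^\top=J$ and $\sum_j\mu_j|a_j|^2=1$. Define
$$c_J(z,z')=\sum_j\mu_j|a_j|\,|\langle a_j,z-z'\rangle|,\qquad b_J(z,z')=\frac{\langle x_J(z'),J^{-1/2}z\rangle}{w_J}.$$
A *coupling* will mean a joint law of two standard Gaussian vectors $Z,Z'$.

*Step 1: the selection yields a coupling.* Fix $J$, and let $\tau$ be the minimum of $\mathbb E[c_J+8\varepsilon_0b_J]$ over all couplings. We claim that $\tau\le2\varepsilon_0$.

The cost is continuous, and it becomes nonnegative after adding a multiple of $|z|$. By Kantorovich duality [21, Theorem 1.3], the minimum is attained, and $\tau$ is the supremum of $\mathbb E[\varphi(Z)-\psi(Z)]$ over continuous integrable $\varphi$ and bounded continuous $\psi$ with

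$$\varphi(z)-\psi(z')\le c_J(z,z')+8\varepsilon_0b_J(z,z')\qquad\text{for all }z,z'.\tag{4.2}$$

Fix such a pair. For $\zeta\in\mathbb R^r$ let $F_\zeta$ be the largest lsc convex function on $X$ such that
$$F_\zeta(x_J(z'))\le\psi(z')+\sum_j\mu_j|a_j|\,|\zeta_j-\langle a_j,z'\rangle|\qquad\text{for all }z'.$$
Then $F_\zeta\in\mathcal C(X)$ and

$$\|F_\zeta-F_{\zeta'}\|_\infty\le\sum_j\mu_j|a_j|\,|\zeta_j-\zeta'_j|.\tag{4.3}$$

Put $\zeta(z)=(\langle a_j,z\rangle)_j$ and $\hat s(\zeta)=s(F_\zeta)$. Taking $z'=z$ shows that $\min F_{\zeta(z)}\le\psi(z)$. By (4.2), the affine function
$$x\mapsto\varphi(z)-8\varepsilon_0\langle x,J^{-1/2}z\rangle/w_J$$
is a minorant of $F_{\zeta(z)}$. Evaluating it at the selected point gives

$$\varphi(z)-\psi(z)\le\varepsilon_0+\frac{8\varepsilon_0}{w_J}\langle\hat s(\zeta(z)),J^{-1/2}z\rangle.\tag{4.4}$$

If $\hat s$ is smooth, (4.3) gives $\|\partial_j\hat s\|\le L\mu_j|a_j|$. Gaussian integration by parts then yields
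$$\mathbb E\langle\hat s(\zeta(Z)),J^{-1/2}Z\rangle=\sum_j\mathbb E\langle\partial_j\hat s(\zeta(Z)),u_j\rangle\le L\sum_j\mu_j|a_j|\le L.$$
The bound holds in general, because mollifications of $\hat s$ obey the same derivative bounds and converge uniformly. Taking expectations in (4.4) and using $w_J>8L$ proves the claim.

*Step 2: a weighted covariance bound.* Every coupling has $\mathbb Eb_J\ge-1$, since $-\langle x,y\rangle\le\sigma_X(-y)$ for $x\in X$. The optimal coupling therefore satisfies
$$\mathbb Eb_J\le\tfrac14,\qquad\mathbb Ec_J\le10\varepsilon_0.$$
Let $C=\operatorname{Cov}(Z-Z')$. Draw $j$ independently with probabilities $\mu_j|a_j|^2$, and put $W=\langle a_j,Z-Z'\rangle/|a_j|$. Then $\mathbb E|W|=\mathbb Ec_J$ and $\mathbb EW^2=\operatorname{tr}(JC)$. As $W$ is a difference of two standard normal variables, $\mathbb EW^4\le48$. By Hölder's inequality,
$$\operatorname{tr}(JC)\le(10\varepsilon_0)^{2/3}48^{1/3}=\kappa/2.$$

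*Step 3: a bound in all directions.* Let $\Gamma(J)$ be the set of matrices $C=\operatorname{Cov}(Z-Z')$ arising from couplings with $\mathbb Eb_J\le\frac14$ and $\operatorname{tr}(JC)\le\kappa/2$. It is nonempty and convex, and it lies in $\{0\preceq C\preceq4I\}$.

The graph of $\Gamma$ is closed. Indeed, the couplings form a weakly compact set with fixed Gaussian marginals, and the integrands are jointly continuous with at most quadratic growth. Apply Kakutani's fixed point theorem to
$$(J,C)\mapsto\operatorname*{argmax}_{J'\in\mathcal J}\operatorname{tr}(J'C)\times\Gamma(J).$$
We obtain $J$ and $C\in\Gamma(J)$ with $\operatorname{tr}(J'C)\le\kappa/2$ for every $J'\in\mathcal J$. Choosing $J'=I/(2m)+vv^\top/2$ with $|v|=1$ shows that $C\preceq\kappa I$.

Take a coupling that witnesses $C\in\Gamma(J)$. The norm $N(z)=N_X(J^{-1/2}z)$ has cotype $(q,K)$, and $\mathbb EN(Z)=2w_J$. Theorem 3.2 gives $\mathbb EN(Z-Z')\le w_J/4$. For any fixed $x_0\in X$,
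$$\big|\mathbb E\langle x_J(Z'),J^{-1/2}(Z-Z')\rangle\big|=\big|\mathbb E\langle x_J(Z')-x_0,J^{-1/2}(Z-Z')\rangle\big|\le w_J/4.$$
Together with (4.1), this implies $\mathbb Eb_J\ge\frac12$, contradicting $\mathbb Eb_J\le\frac14$. ∎

**Theorem 4.3.** *For all $q,K$ there is $c=c(q,K)>0$ such that*
$$c\,\ell(X)\le\Lambda(X)\le\Lambda_{\rm reg}(X)\le\ell(X)$$
*for every convex body $X$ whose width norm has cotype $(q,K)$ and for every seminorm.*

*Proof.* By Proposition 2.2, only the first inequality remains.

Let $\Pi$ be the orthogonal projection onto $E=\operatorname{span}U$. Then $\Lambda(X)=\Lambda(\Pi X)$ by Lemma 2.1(c), and $N_{\Pi X}$ is the restriction of $N_X$ to $E$. Also $\ell(X)\le\ell(\Pi X)$, as one sees by extending $J$ by a large multiple of the identity on $E^\perp$. So we may assume that $\|\cdot\|$ is a norm.

Let $L>\Lambda(X)/\varepsilon_0$. Choose nonzero $u_1,\dots,u_r\in U$ with $U\subset2\operatorname{conv}\{\pm u_j\}$. The set $\mathcal D=\{J\succ0:w_J\le8L\}$ is convex by Lemma 4.1.

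Given any probability vector $\mu$, apply Proposition 4.2 to the average of $\mu$ and the uniform vector. This gives $J\in\mathcal D$ with $\sum_j\mu_j\langle Ju_j,u_j\rangle\le2$. By separation in $\mathbb R^r$, some $J\in\mathcal D$ satisfies $\langle Ju_j,u_j\rangle<4$ for all $j$. Then $J/16$ is feasible in (1.3), so $\ell(X)\le4w_J\le32L$. The theorem follows with $c=\varepsilon_0/32$. ∎

Since $c$ does not depend on the dimension, we obtain an existence criterion for infinite-dimensional decisions.

**Corollary 4.4.** *Let $X\subset\ell_2$ be nonempty, bounded, closed and convex, and let $N_X$ have finite cotype. A Lipschitz ε-selection for the $\ell_2$-norm exists if and only if the Gaussian widths of the projections $\Pi_nX$ onto the first $n$ coordinates are bounded.*

*Proof.* Since $X$ is weakly compact, the proof of Lemma 2.1(c) applies to $\Pi_n$. Necessity then follows from Theorem 4.3. Conversely, bounded widths give ε-selections $s_n$ on $X$ such that the maps $\Pi_ns_n$ have a common Lipschitz constant. Their weak limit along a free ultrafilter is a Lipschitz ε-selection. ∎

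## 5. The limits of regularization

We now construct polytopes with $n$ nested levels. A regularization must pay for all levels in its bias. A rule that fixes the levels one after another, ignoring the perturbations of later levels, pays only $\sqrt n$.

**Proposition 5.1.** *For every $n$ there is an origin-symmetric polytope $T$ with nonempty interior and the following property. If $A$ is linear, $T\subset AX\subset2T$ and $\|x\|=|Ax|$, then*
$$\Lambda(X)\le56\sqrt n\qquad\text{and}\qquad\Lambda_{\rm reg}(X)\ge n/4.$$

*Proof.* A *node of level $k$* is a word $v=(z_1,\dots,z_{k-1})$ with $z_j\in\{\pm1\}^{d_j}$. Nodes of level $n+1$ are *leaves*. For $k\le n$ let $H_k$ be the orthogonal sum of one copy of $\mathbb R^{d_k}$ for each node of level $k$, and put $\beta_k=n\dim H_k$. Choose the integers $d_k$ recursively so that

$$d_k\ge3n^3\qquad\text{and}\qquad\sqrt{d_k}\ge2\sum_{j<k}\beta_j.\tag{5.1}$$

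For a leaf $z$ let $p_z\in H_1\oplus\dots\oplus H_n$ have the block $z_k/d_k$ at the node $(z_1,\dots,z_{k-1})$, for each $k$, and zeros elsewhere. Put $T=\operatorname{conv}\{\pm p_z\}$. A vector orthogonal to all $p_z$ vanishes, by downward induction on the level, so $T$ has nonempty interior. Each $x\in T$ has components $x_k\in H_k$ with $|x_k|\le d_k^{-1/2}$.

*Step 1: regularizations.* Let $s$ be an $L$-Lipschitz 1-regularization with value $V$, where $L>0$. For a node $v$ let $\iota_v$ be the indicator function, with values $0$ and $+\infty$, of
$$X_v=\{x\in X:Ax\in\operatorname{conv}\{p_z:z\text{ extends }v\}\}.$$
Let $v$ have level $k\le n$, and let $g(x)$ be the block of $Ax$ at $v$. For $t>0$ and $z\in\{\pm1\}^{d_k}$ put $F_z=\iota_v-t\langle z,g(\cdot)\rangle$. Then $F_z\le\iota_{vz}-t$. By (R3) and (R1),
$$V(\iota_v)\le V(\iota_{vz})-t+t\langle z,g(s(F_z))\rangle.$$

Flipping one coordinate of $z$ changes $F_z$ by at most $2t/d_k$. It therefore changes $g(s(F_z))$ by at most $2Lt/d_k$. Pairing sign vectors coordinate by coordinate shows that the average of $\langle z,g(s(F_z))\rangle$ over $z$ is at most $Lt$. With $t=1/(2L)$ we get
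$$V(\iota_v)\le\max_zV(\iota_{vz})-\frac1{4L}.$$
All these values lie in $[-1,0]$ by (R2). Iterating over the $n$ levels gives $L\ge n/4$.

*Step 2: a damped perturbation.* For each node $v$ of level $k\le n$ draw $\theta_v\in[-1,1]^{d_k}$. All coordinates are independent, with density $\cos^2(\pi t/2)$. This density has Fisher information $\pi^2$. Define amplitudes by $\eta_\emptyset=1$ and
$$\eta_{vz}=\begin{cases}\eta_v/2&\text{if }|\langle\theta_v,z\rangle|>d_k/n,\\ \eta_v&\text{otherwise.}\end{cases}$$
Let $y$ have the block $\eta_v\theta_v$ at $v$, and let $y_k$ be its component in $H_k$.

Along any leaf $z$, the steps without halving contribute at most 1 to $|\langle y,p_z\rangle|$. The others contribute at most $1+\frac12+\dots\le2$. Along a fixed word, the halvings are independent, and each has probability at most $n^2/d_k\le1/(3n)$ by Chebyshev's inequality. Hence

$$\sigma_T(y)\le3\quad\text{surely},\qquad\mathbb E\eta_v^{-2}\le(1+1/n)^n\le3\quad\text{for each }v.\tag{5.2}$$

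*Step 3: a sequential selection on $T$.* Let $F$ be continuous and convex on $T$. Let $F_k(x_1,\dots,x_k)$ be its minimum over the remaining components, so that $F_0=\min F$ and $F_n=F$. Given $y$, draw $\chi_1,\dots,\chi_n$ successively, with $\chi_k$ having density proportional to

$$\exp\big(\beta_k(\langle y_k,x_k\rangle-F_k(\chi_{<k},x_k))\big).\tag{5.3}$$

Almost surely each partial vector is interior to the corresponding projection of $T$, so the next fiber has full dimension [16, Theorem 6.8]. Put $s(F)=\mathbb E\chi$.

For a bounded lsc convex function $f$ on a $d$-dimensional convex body, the mean of $f$ under the density proportional to $e^{-\beta f}$ is at most $\min f+d/\beta$. Indeed, dilating about a minimizer shows that $\beta^d\int e^{-\beta(f-\min f)}$ is nondecreasing in $\beta$, and one takes the logarithmic derivative.

Apply this to (5.3), comparing with a minimizer of $F_k(\chi_{<k},\cdot)$. Since $y_k$ is centered given the earlier levels,
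$$\mathbb EF_k(\chi_{\le k})\le\mathbb EF_{k-1}(\chi_{<k})+\mathbb E\langle y_k,\chi_k\rangle+1/n.$$
Summation, (5.2) and Jensen's inequality give $F(s(F))\le\min F+4$.

*Step 4: its Lipschitz constant.* Let $\|F-G\|_\infty=\delta$. Let $h_F(\chi_{<k},y_k)$ be $\beta_k^{-1}$ times the logarithm of the integral of (5.3). Then $|h_F-h_G|\le\delta$, and
$$s_k(F)=\mathbb E\nabla_{y_k}h_F(\chi_{<k},y_k).$$

First replace $h_F$ by $h_G$, keeping the law of $\chi_{<k}$. Integrate by parts in the vectors $\theta_v$ of level $k$, which are independent of $\chi_{<k}$ and of their amplitudes. As in Proposition 2.2, the change in a unit direction $u=(u_v)$ is at most
$$\pi\delta\Big(\sum_v|u_v|^2\,\mathbb E\eta_v^{-2}\Big)^{1/2}\le\pi\sqrt3\,\delta.$$

Next change the law of $\chi_{<k}$ given $y$. The $j$th conditional density changes by at most $2\beta_j\delta$ in $L_1$, as one sees by differentiating along the segment from $F_j$ to $G_j$. Since $|\nabla_{y_k}h_G|\le d_k^{-1/2}$, the resulting change is at most $\delta$ by (5.1).

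Thus $|s_k(F)-s_k(G)|\le7\delta$ for each $k$, and $s$ is a $7\sqrt n$-Lipschitz 4-selection. Lemma 2.1 gives $\Lambda(T)\le28\sqrt n$ and $\Lambda(X)=\Lambda(AX)\le\Lambda(2T)\le56\sqrt n$. ∎

We use the Maurey–Pisier theorem [13] in its quantitative form; see also [6, Chapter 14]. For each $n$ and $\eta>0$ there are $q,K<\infty$ such that every normed space with no $(1+\eta)$-isomorphic copy of $\ell_\infty^n$ has cotype $(q,K)$.

**Theorem 5.2.** *For a family $\mathcal X$ of convex bodies the following are equivalent.*

(a) *$\mathcal X$ is not universal.*

(b) *The width norms of all $X\in\mathcal X$ have a common cotype $(q,K)$.*

(c) *There is $C$ with $\ell(X)\le C\Lambda(X)$ for all $X\in\mathcal X$ and all seminorms.*

(d) *There is $C$ with $\Lambda_{\rm reg}(X)\le C\Lambda(X)$ for all $X\in\mathcal X$ and all seminorms.*

*Proof.* Theorem 4.3 gives (b) ⇒ (c), and Proposition 2.2 gives (c) ⇒ (d). Proposition 5.1 gives (d) ⇒ (a), since $\Lambda$ and $\Lambda_{\rm reg}$ are invariant under translations of $X$.

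Suppose that (b) fails. Fix $n$, and let $B$ be the unit ball of $\ell_1^n$. By the Maurey–Pisier theorem and duality, there are $X_i\in\mathcal X$ and linear maps $A_i$ with $A_i(X_i-X_i)\to2B$. After translating and passing to a subsequence, $A_iX_i$ converges to a compact convex set $Y$ with $Y-Y=2B$.

We show that $Y$ is a translate of $B$. For each $j$ choose $m_j$ with $m_j\pm e_j\in Y$. For every sign vector $z$, the range of $\langle z,\cdot\rangle$ on $Y$ has length 2, so its midpoint is $\langle z,m_j\rangle$ for each $j$. Hence all $m_j$ coincide. It follows that $m_1+B\subset Y$ and that $|\langle z,y-m_1\rangle|\le1$ for all $y\in Y$ and all $z$. Thus $Y=m_1+B$.

Every origin-symmetric polytope is a linear image of such a $B$. So every origin-symmetric convex body is a limit of affine images of members of $\mathcal X$. Applying this to $\frac32T$ shows that $\mathcal X$ is universal. ∎

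## 6. Two-stage models

The constant $\Lambda(X)$ was defined through all convex objectives. It is already forced by linear recourse.

**Proposition 6.1.** *If $0\le L<\Lambda(X)/\varepsilon$, there are a finite set $\Xi$ and an integrand with fixed complete recourse,*
$$f_0(\xi,x)=\min\{y\in\mathbb R:y\ge\langle a_i(\xi),x\rangle+b_i(\xi),\ i=1,\dots,r\},$$
*such that no selection of $P\mapsto S_\varepsilon(P)$ is $L$-Lipschitz with respect to $d_{\mathcal F}$.*

*Proof.* Otherwise, by restriction to Dirac measures, every finite family of finite maxima of affine functions has an $L$-Lipschitz ε-selection. These requirements are closed conditions in a product of copies of $X$. By Tychonoff's theorem they can all be met at once. Lemma 2.1(a) then gives $\Lambda(X)\le\varepsilon L$. ∎

In the other direction, let $J$ be feasible in (1.3), and perturb the first-stage prices:

$$x(P):=\mathbb E\operatorname*{argmin}_{x\in X}\Big\{\mathbb E^Pf_0(x)-\frac{\varepsilon}{w_J}\langle J^{-1/2}Z,x\rangle\Big\}.\tag{6.1}$$

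By the proof of Proposition 2.2, $x(P)\in S_\varepsilon(P)$, and (1.2) holds with $\Lambda=w_J$.

Consider, for instance, random recourse under the assumptions of [17, Proposition 3.3]: relatively complete recourse, and a nonempty, bounded-valued, locally Lipschitz dual feasibility mapping. There $d_{\mathcal F}\le\hat L\zeta_H$ for a constant $\hat L$ and a Fortet–Mourier metric $\zeta_H$. On the domain of that metric we obtain
$$\|x(P)-x(Q)\|\le\frac{\hat Lw_J}{\varepsilon}\,\zeta_H(P,Q).$$

*Example 6.2.* Width norms add under Minkowski sums and are composed with a linear map under affine images. Both operations preserve cotype $(q,K)$, with no loss in the number of summands. Zonoids, including boxes and ellipsoids, have width norms of cotype $(2,\sqrt2)$ by Khintchine's inequality. Condition (b) also holds for bodies of bounded dimension, for $\ell_p$-balls with fixed $p>1$ [6], and for spectral norm balls [20].

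In the Euclidean norm, (1.4) gives the following orders, with absolute constants.

| Feasible set $X$ | Order of $\Lambda(X)$ |
|---|---|
| ball of radius $\rho$ | $\rho\sqrt m$ |
| ellipsoid with semiaxes $r_i$ | $(\sum_ir_i^2)^{1/2}$ |
| zonotope $\sum_i[0,a_i]$ | $\sum_i\lvert a_i\rvert$ |

*Example 6.3.* Let $X=[0,1]^m$, $m\ge2$, be a set of production plans, and measure changes by the inventory norm $\|x\|=\max_j|x_1+\dots+x_j|$. Let $u_j=e_1+\dots+e_j$. Then
$$\ell(X)=(2\pi)^{-1/2}\inf\Big\{\sum_i\sqrt{B_{ii}}:B\succeq u_ju_j^\top\ \ \forall j\Big\}.$$
The least possible value of $\max_i\sqrt{B_{ii}}$ is the Hilbert space factorization norm of the triangular matrix of ones, which has order $\log m$ [11]. The lower bound also applies to the principal submatrix on the $\lceil m/2\rceil$ smallest diagonal entries. Hence $\Lambda(X)$ has order $m\log m$.

Packing sets form a universal family. For absolute norms, i.e., norms invariant under sign changes of the coordinates, their constant can still be determined.

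**Corollary 6.4.** *Let $X\subset\mathbb R^m_+$ be a convex body that contains the box $[0,x]$ whenever $x\in X$, and let $\|\cdot\|$ be an absolute norm. Put*
$$\mathcal W=\Big\{a\in(0,\infty)^m:\sum_iu_i^2/a_i^2\le1\ \ \forall u\in U\Big\},\qquad\beta=\inf_{a\in\mathcal W}\sigma_X(a).$$
*Then $c\beta\le\Lambda(X)\le\pi\beta$ with an absolute constant $c>0$.*

*Proof.* For the upper bound apply Proposition 2.2 to $y_i=a_i\theta_i$, where the $\theta_i$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$.

The set $\mathcal W$ is convex, so the minimax theorem gives $x\in X$ with $\langle x,a\rangle\ge\beta$ on $\mathcal W$. Averaging with an interior point, we may assume that $x>0$ and $\langle x,a\rangle\ge\beta/2$ on $\mathcal W$.

If $J$ is feasible in (1.3), averaging over sign changes of $u$ shows that $(J_{ii}^{-1/2})_i\in\mathcal W$. Since $(J^{-1})_{ii}\ge1/J_{ii}$, we get $\ell([0,x])\ge\beta/(2\sqrt{2\pi})$. Now apply Theorem 4.3 to this box and use Lemma 2.1(b). ∎

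For the portfolio simplex $\{x\ge0:\sum_ix_i\le1\}$, the constant thus has order $1$ in the Euclidean norm and order $\sqrt m$ in the turnover norm $\ell_1$.

## 7. Conclusions

Approximate solution sets have a Lipschitz constant governed by a radius. For single decisions, on every nonuniversal family of feasible sets and in every seminorm, the governing quantity is the Gaussian width (1.3). Up to a factor depending on the family, no rule improves on (6.1) in the worst case. The nonuniversal families are also exactly those on which regularization is optimal in this sense.

These are worst-case statements, and a particular integrand may allow a better selection. For universal families we have not determined the order of $\Lambda(X)$ in general. The polytopes in Proposition 5.1 have very large dimension, so it also remains open how large the gap between $\Lambda_{\rm reg}(X)$ and $\Lambda(X)$ can be as a function of $m$.
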